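# THE WORST-CASE COST OF DETERMINISTIC MATRIX-FREE METHODS FOR NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix-free method for finding a zero of $F:\mathbf R^n\to\mathbf R^m$, $m\le n$, uses only values of $F$ and products with $F'$ and its transpose. Suppose that the singular values of $F'$ lie everywhere in $[\mu,M]$ and that $F'$ has Lipschitz constant $L$, and let $\kappa=M/\mu$ and $h=L\|F(x_0)\|/\mu^2$. For $\kappa\ge2$, $h\le\kappa^2$, and unrestricted dimension, it is shown that the best deterministic method needs $\Theta(\kappa\sqrt h+\kappa\log(1/\epsilon))$ such operations, in the worst case, to reduce the Euclidean residual by a factor $\epsilon\le1/3$. The same holds for square systems, up to a factor $\log^3(2+h)$ in the first term. The optimal order is attained by a trust level method of Eisenstat and Walker, which uses no regularization and none of the constants. Its analysis rests on a sharp inequality: every point of the conjugate gradient polygon for the normal equations is at most twice as long as the shortest step with the same linear residual. The inequality also shows that, for analytic $F$ and forcing terms bounded away from zero, iterates generated by such steps with sufficient decrease converge to any zero at which they accumulate, whatever the rank of $F'$ there.

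**Key words.** inexact Newton methods, Newton–Krylov methods, trust level methods, conjugate gradients, oracle complexity, lower bounds

**AMS subject classifications.** 65H10, 65F10, 65Y20

## 1. Introduction.

We are concerned with the work required to solve

$$F(x)=0, \tag{1.1}$$

where $F:\mathbf R^n\to\mathbf R^m$ is continuously differentiable and $m\le n$. For this introduction, suppose that there are constants $\mu>0$, $M$, and $L$ such that

$$\mu\|w\|\le\|F'(x)^Tw\|\le M\|w\|,\qquad \|F'(x)-F'(y)\|\le L\|x-y\| \tag{1.2}$$

for all $x$, $y$, and $w$. Given a starting point $x_0$, let $\kappa$ and $h$ satisfy

$$M/\mu\le\kappa,\qquad L\|F(x_0)\|/\mu^2\le h. \tag{1.3}$$

The condition number $\kappa$ measures the difficulty of the linearized equations. The Kantorovich number $h$ measures the nonlinearity: suitably damped Newton and Gauss–Newton methods enter their region of quadratic convergence after $O(1+h)$ steps [13], [14].

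In large problems, the linearized equations are solved only approximately, by an iterative method [3]. In the globally convergent framework of Eisenstat and Walker [5], a step $s_k$ is accepted at the *level* $\eta_k\in[0,1)$ if

$$\|F(x_k)+F'(x_k)s_k\|\le\eta_k\|F(x_k)\|, \tag{1.4}$$

$$\|F(x_k+s_k)\|\le[1-t(1-\eta_k)]\,\|F(x_k)\|, \tag{1.5}$$

where $t\in(0,1)$ is fixed. The reason for allowing $\eta_k>0$ is to save linear algebra far from a solution; see also [6]. We ask how much can be saved.

Solving each linear system to a fixed relative accuracy takes $O(\kappa)$ products with $F'$ and $F'^T$, which gives the estimate $O(\kappa h)$ for the global phase. One might hope for $O(\kappa+h)$ from a method that carries information from one linear system to the next, as quasi-Newton updating, Krylov subspace recycling, and Anderson acceleration do.

The purpose of this paper is to show that the true cost lies between these estimates. For $\kappa\ge2$, $h\le\kappa^2$, and $\epsilon\le1/3$, the worst-case number of evaluations and products that the best deterministic method needs to reduce $\|F\|$ by the factor $\epsilon$ is of exact order

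$$\kappa\sqrt h+\kappa\log(1/\epsilon). \tag{1.6}$$

The dimension is unrestricted here. If only square systems are admitted, so that $F$ is a diffeomorphism, our lower bound loses a factor $\log^3(2+h)$ in the first term. The range $h\le\kappa^2$ is the one in which $\kappa\sqrt h$ is at least the bound $h$ on the number of Newton steps.

The order (1.6) is attained by an instance of the equality curve trust level method of [5, §§7–8]. This method backtracks along the polygon through the iterates of CGNR, the conjugate gradient method for the normal equations. It controls only the level $\eta_k$, and nothing in it limits the length of a step. We prove that no such limit is needed, because each point of the polygon is within a factor of two of being the shortest step at its level.

The closest work on upper bounds concerns regularized Gauss–Newton methods. Marumo, Okuno, and Takeda [10] bound the number of products for a Levenberg–Marquardt method with an accelerated inner solver. Yudin and Gasnikov [16] give an $O(\kappa h)$ bound for the global phase of their method. The order $h+\kappa\sqrt h$ can be extracted from analyses of this kind, at least up to logarithms, by summing the per-step counts carefully. What is new in our upper bound is therefore that the unregularized method of [5] attains this order.

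The principal contribution is the lower bound. The term $\kappa\log(1/\epsilon)$ is classical for linear equations [12]. Among the lower bounds in [16] is one for the products needed in a single regularized subproblem, but a per-step bound does not bound the total work of an arbitrary method. Lower bounds for minimizing scalar functions [2], [17] do not apply either, since a method for (1.1) sees the whole residual vector and the Jacobian must satisfy (1.2). We know of no earlier lower bound under (1.2) in which conditioning and nonlinearity multiply. We do use the resisting rotations of [12], the zero-chains of [2], and the idea from minimax optimization [9], [18] of inserting linear chains between nonlinear links.

The factor-two inequality strengthens Yuan's theorem [15] on truncated conjugate gradients. It is also related to the regularizing properties of CGNR established by Nemirovskii [11] and used by Hanke [7], which require a margin between the stopping level and the comparison level.

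In §2, we prove the inequality and give two applications. In §3, we analyze the trust level method. In §4, we develop tools for lower bounds, and in §5 we construct the hard systems. We summarize in §6.

**Preliminaries.** *From now on, (1.2) is assumed only where stated.* All norms are Euclidean. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute in §§4–5.

A *call* at $(x,v,w)$ returns $F(x)$, $F'(x)v$, and $F'(x)^Tw$. A *deterministic matrix-free method* chooses each call, and finally its output, as an arbitrary function of the previous answers. It may be given $x_0$, the dimensions, and all the constants above.

Let $\mathcal N(\kappa,h,\epsilon)$ be the least $N$ for which some such method, using at most $N$ calls, returns an $x$ with $\|F(x)\|\le\epsilon\|F(x_0)\|$ for every problem satisfying (1.2)–(1.3), of any dimensions $m\le n$. Define $\mathcal N_{\rm sq}(\kappa,h,\epsilon)$ in the same way with $m=n$.

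We use the following standard facts about CGNR [8]. Fix $x$ with $F(x)\ne0$, and write

$$J=F'(x),\qquad f(s)=\tfrac12\|F(x)+Js\|^2.$$

No rank condition is needed. Let $z_0=0,z_1,\dots,z_\nu$ be the CGNR iterates and $g_j=\nabla f(z_j)$, where $\nu$ is the first index with $g_\nu=0$. Then:

- The vectors $g_0,\dots,g_{\nu-1}$ are mutually orthogonal, and $z_j$ minimizes $f$ on $\operatorname{span}\{g_0,\dots,g_{j-1}\}$.
- The differences $z_{j+1}-z_j$ are mutually conjugate with respect to $J^TJ$.
- The norm $\|F(x)+Jz_j\|$ is the minimum of $\|P(JJ^T)F(x)\|$ over polynomials $P$ of degree at most $j$ with $P(0)=1$.

Each iteration takes two calls. The function $f$ decreases strictly along the polygon through $z_0,\dots,z_\nu$. As in [5, §8], we denote by $\sigma(\eta)$ the point of this polygon with $\|F(x)+J\sigma(\eta)\|=\eta\|F(x)\|$, when there is one. At $x=x_k$ we write $\sigma_k$, and we set $r_k=\|F(x_k)\|$.

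## 2. The length of a conjugate gradient step.

The shortest step at a given level lies on the Levenberg–Marquardt curve. The following theorem compares the CGNR polygon with that curve.

THEOREM 2.1. *If $s$ is a point of the CGNR polygon and $\|F(x)+Jy\|\le\|F(x)+Js\|$, then*

$$\|s\|\le2\|y\|.$$

*The constant $2$ cannot be reduced, even for invertible $2\times2$ matrices $J$.*

*Proof.* We may assume that $s=z_l+\tau(z_{l+1}-z_l)$ with $l<\nu$ and $0\le\tau\le1$. Put $\gamma_i=f(z_i)-f(z_{i+1})$. For $j\le i$, conjugacy and exact minimization give

$$g_j^T(z_{i+1}-z_i)=g_i^T(z_{i+1}-z_i)=-2\gamma_i.$$

Fix $j\le l$. Since $g_j^Tz_j=0$, we have

$$-g_j^Ts=2\Big(\sum_{i=j}^{l-1}\gamma_i+\tau\gamma_l\Big),\qquad f(z_j)-f(s)=\sum_{i=j}^{l-1}\gamma_i+(2\tau-\tau^2)\gamma_l.$$

By convexity, $f(s)\ge f(y)\ge f(z_j)+g_j^Ty$. As $\tau\le2\tau-\tau^2$, it follows that

$$0\le-g_j^Ts\le2\,[f(z_j)-f(s)]\le-2g_j^Ty.$$

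The vectors $g_0,\dots,g_l$ are orthogonal and their span contains $s$. Therefore

$$\|s\|^2=\sum_{j=0}^l\frac{(g_j^Ts)^2}{\|g_j\|^2}\le4\sum_{j=0}^l\frac{(g_j^Ty)^2}{\|g_j\|^2}\le4\|y\|^2.$$

For sharpness, let $J=\operatorname{diag}(\lambda^{1/2},\lambda^{-1})$, and choose $F(x)$ so that $g_0=-(1,\lambda)^T$. As $\lambda\to0$, we have $z_1\to(1,0)^T$ and $f(0)-f(z_1)\to1/2$. For any fixed $a>1/2$, the vector $y=(a,0)^T$ has $f(0)-f(y)\to a$, so that $f(y)<f(z_1)$ for small $\lambda$. □

The two applications below are not used in later sections.

**Application 1. Truncated conjugate gradients.** A step truncated at the boundary of a trust region is at least as good as the exact minimizer in a region of half the radius.

COROLLARY 2.2. *If $s$ lies on the CGNR polygon and $\|s\|=\Delta>0$, then $f(s)\le\min_{\|y\|\le\Delta/2}f(y)$.*

*Proof.* By Theorem 2.1, $f(y)>f(s)$ whenever $\|y\|<\Delta/2$. The claim follows by continuity. □

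If $y_*$ minimizes $f$ over $\|y\|\le\Delta$, the corollary and convexity give

$$f(0)-f(s)\ge f(0)-f(y_*/2)\ge\tfrac12[f(0)-f(y_*)].$$

This is Yuan's theorem [15].

**Application 2. Singular solutions.** The convergence theorems of [5] generally assume a limit point at which $F'$ is invertible. A linear example in [5, §3] shows that, without this assumption, a sequence satisfying (1.4)–(1.5) can accumulate at many zeros. For CGNR steps and analytic $F$, a positive lower bound on the levels prevents this.

THEOREM 2.3. *Let $x_{k+1}=x_k+s_k$, $k\ge0$, where $s_k=\sigma_k(\eta_k)$ satisfies (1.5) and $0<\eta_{\min}\le\eta_k<1$. Suppose that $x_*$ is a limit point of $\{x_k\}$, that $F(x_*)=0$, and that $F$ is real analytic near $x_*$. Then $\sum_k\|s_k\|<\infty$ and $x_k\to x_*$.*

*Proof.* Let $B$ be a closed ball centered at $x_*$ in the open set on which $F$ is analytic. Define

$$\omega(x)=\min\big\{1,\ \inf\{\|y\|:\|F(x)+F'(x)y\|\le\eta_{\min}\|F(x)\|\}\big\},$$

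$$\psi(r)=\sup\{\omega(x):x\in B,\ \|F(x)\|\le r\}.$$

These functions are globally subanalytic on $B$ and $[0,1]$, respectively, so curve selection and Puiseux expansion apply to them [4].

We claim that $\psi(r)\to0$ as $r\to0$. Otherwise, for some $c>0$, the closure of $\{x\in B:\omega(x)\ge c\}$ contains a zero of $F$. Curve selection gives an analytic arc with $F(x(0))=0$ and $\omega(x(\tau))\ge c$ for small $\tau>0$. Since $\omega$ vanishes at zeros of $F$, we have $F(x(\tau))=\tau^pv+O(\tau^{p+1})$ with $p\ge1$ and $v\ne0$. The vector $y=-(\tau/p)x'(\tau)$ satisfies

$$F(x(\tau))+F'(x(\tau))y=O(\tau^{p+1}).$$

Hence $\omega(x(\tau))=O(\tau)$, a contradiction.

It follows that $\psi(r)\le Cr^\theta$ for small $r$ and some $\theta\in(0,1]$. The sequence $r_k$ decreases to zero. Thus, if $k$ is large and $x_k\in B$, there is a step at the level $\eta_{\min}$ of length at most $Cr_k^\theta$. Multiplying it by $(1-\eta_k)/(1-\eta_{\min})$ gives a step at the level $\eta_k$. Theorem 2.1, condition (1.5), and the concavity of $r^\theta$ now yield

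$$\|s_k\|\le C(1-\eta_k)r_k^\theta\le C(r_k-r_{k+1})r_k^{\theta-1}\le C(r_k^\theta-r_{k+1}^\theta).$$

Choose a large $k$ for which $\|x_k-x_*\|+Cr_k^\theta$ is less than the radius of $B$. Summing the last inequality shows that all later iterates remain in $B$ and that their path has finite length. □

## 3. A trust level method.

The following algorithm has no parameter other than $t$.

ALGORITHM TLCG (trust level method with CGNR).

> LET $x_0$ AND $t\in(0,1)$ BE GIVEN; SET $\bar\eta_0=1/2$.
>
> FOR $k=0,1,\dots$, AS LONG AS $r_k>0$, DO:
>
> > RUN CGNR AT $x_k$ UNTIL THE LEVEL $\bar\eta_k$ IS REACHED; SET $\eta_k=\bar\eta_k$.
> >
> > WHILE $s_k=\sigma_k(\eta_k)$ VIOLATES (1.5), REPLACE $\eta_k$ BY $(1+\eta_k)/2$.
> >
> > SET $x_{k+1}=x_k+s_k$ AND $\bar\eta_{k+1}=\max\{\eta_k^2,\ r_{k+1}/(2r_0)\}$.

By construction,

$$r_k/(2r_0)\le\bar\eta_k\le\eta_k, \tag{3.1}$$

and hence $\bar\eta_{k+1}\le\eta_k$. Thus Algorithm TLCG is an instance of Algorithm ECTL of [5], with $u=t$ and $\theta=1/2$ in the notation used there. Backtracking needs no new products, since it retraces a polygon that has already been computed.

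We first bound the cost and the error of one step.

LEMMA 3.1. *Assume (1.2), and let $\kappa\ge\max\{2,M/\mu\}$, $r=\|F(x)\|>0$, and $\eta\in(0,1)$. Then CGNR reaches the level $\eta$ within $1+(\kappa/2)\ln(2/\eta)$ iterations, and within $1+\kappa\sqrt{1-\eta}$ iterations if $\eta\ge1/2$. Moreover,*

$$\|F(x+\sigma(\eta))\|\le\big[\eta+2(1-\eta)^2Lr/\mu^2\big]\,r. \tag{3.2}$$

*Proof.* The spectrum of $JJ^T$ lies in $[\mu^2,\kappa^2\mu^2]$. The Chebyshev polynomial for this interval gives

$$\|F(x)+Jz_j\|\le\frac{r}{\cosh\big(j\ln\frac{\kappa+1}{\kappa-1}\big)}\le\frac r{\cosh(2j/\kappa)}.$$

So at most $1+(\kappa/2)\operatorname{arccosh}(1/\eta)$ iterations are needed. We have $\operatorname{arccosh}(1/\eta)\le\ln(2/\eta)$ in general, and $\operatorname{arccosh}(1/\eta)\le2\sqrt{1-\eta}$ if $\eta\ge1/2$.

The step $-(1-\eta)J^T(JJ^T)^{-1}F(x)$ has level $\eta$ and length at most $(1-\eta)r/\mu$. By Theorem 2.1, $\|\sigma(\eta)\|\le2(1-\eta)r/\mu$. The linearization error is at most $L\|\sigma(\eta)\|^2/2$, which gives (3.2). □

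The lemma explains the order $\kappa\sqrt h$. A step with $1-\eta$ of order $1/h$ is acceptable and costs about $1+\kappa/\sqrt h$ products, and about $h$ such steps halve the residual.

THEOREM 3.2 (cost of Algorithm TLCG). *Assume (1.2)–(1.3), with $\kappa\ge2$ and $h\ge0$, and let $0<\epsilon\le1/3$. Then Algorithm TLCG does not break down, and it reaches $r_k\le\epsilon r_0$ after*

$$O\big(1+h+\log\log(1/\epsilon)\big)$$

*evaluations of $F$ and*

$$O\big(h+\kappa\sqrt h+\kappa\log(1/\epsilon)\big)$$

*products with $F'$ and $F'^T$. The implied constants depend only on $t$.*

*Proof.* Put $\delta_k=1-\eta_k$, $\bar\delta_k=1-\bar\eta_k$, and $H=2+4h/(1-t)$. By (3.2), a trial level $1-\delta$ is accepted whenever $\delta\le2r_0/(Hr_k)$. Each rejection halves $\delta$. Hence the while-loop terminates, and

$$\delta_k\ge\min\{\bar\delta_k,\ r_0/(Hr_k)\}. \tag{3.3}$$

The update rule gives

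$$\min\{1/2,\ 3\delta_k/2\}\le\bar\delta_{k+1}\le2\delta_k. \tag{3.4}$$

By induction, $\delta_k\ge1/H$ for every $k$. With the upper bound in (3.4), this shows that iterations $0,\dots,k$ contain at most $k+\log_2H$ rejections in all. It therefore suffices to count outer iterations and CGNR iterations.

*The initial stage.* Let phase $j$ consist of the indices $k$ with $2^{-j-1}<r_k/r_0\le2^{-j}$, and let $n_j$ be their number. The initial stage comprises the phases with $j<\lceil2\log_2(4H)\rceil$.

Since $r_{k+1}\le r_k\exp(-t\delta_k)$, the sum of the $\delta_k$ over any one phase is at most $1+(\ln2)/t$. If $k$ and $k+1$ belong to phase $j$, then (3.3) and (3.4) give

$$\delta_{k+1}\ge\min\{3\delta_k/2,\ 1/2,\ 2^j/H\}.$$

Thus $\delta_k\ge\min\{1/2,2^j/H\}$ after the first $O(\log H)$ indices of the phase, and

$$n_j=O(\log H+2^{-j}H).$$

The initial stage consequently has $O(H)$ iterations. The Cauchy–Schwarz inequality, applied in each phase, gives

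$$\sum_{\text{initial stage}}\sqrt{\delta_k}=O\Big(\sum_j\sqrt{n_j}\Big)=O(\sqrt H). \tag{3.5}$$

We now apply Lemma 3.1. Iteration $0$ takes $O(\kappa)$ CGNR iterations. If $k\ge1$ and $\bar\delta_k\le1/2$, iteration $k$ takes at most $1+\kappa\sqrt{2\delta_{k-1}}$. By (3.5), these numbers sum to $O(H+\kappa\sqrt H)$. If $\bar\delta_k>1/2$, then $\delta_{k-1}>1/4$. This happens $O(\log H)$ times in the initial stage, and by (3.1) each occurrence costs $O(\kappa\log H)$. The total for the stage is $O(H+\kappa\sqrt H)$.

*The final stage.* Here $r_k/r_0\le(4H)^{-2}$, so there are no rejections. The update rule brings $\eta_k$ from at most $1-1/H$ to at most $1/4$ in $O(\log H)$ iterations, each of cost $O(\kappa)$. From then on,

$$\theta_k:=\max\{\eta_k,\ (r_k/r_0)^{1/2}\}\le1/4.$$

By (3.2),

$$r_{k+1}/r_k\le\eta_k+2hr_k/r_0\le2\theta_k. \tag{3.6}$$

Thus $r_{k+1}/r_0\le2\theta_k^3$ and $\eta_{k+1}\le\theta_k^2$, whence $2\theta_{k+1}\le(2\theta_k)^{3/2}$. The tolerance is therefore reached in $O(1+\log\log(1/\epsilon))$ further iterations.

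By (3.1), $\eta_k\ge\theta_k^2/2$. Together with (3.6), this gives

$$\ln(2/\eta_k)\le2\ln(2/\theta_k)\le6\ln\frac1{2\theta_k}\le6\ln(r_k/r_{k+1}).$$

These terms sum to at most $6\ln(1/\epsilon)$ over all the remaining iterations but the last. In the last one, $r_k>\epsilon r_0$, so (3.1) gives $\ln(2/\eta_k)\le\ln(4/\epsilon)$. By Lemma 3.1, the final stage costs $O(\kappa\log H+\kappa\log(1/\epsilon))$. □

*Remark.* The singular value bounds in (1.2) are used only at the iterates. It is enough that they hold on the level set $\{x:\|F(x)\|\le\|F(x_0)\|\}$.

## 4. Chains.

We turn to lower bounds, taking $x_0=0$. Label the $m$ components of $F$ by distinct elements of $\{1,\dots,n\}$. In both the domain and the range, let $E_j$ be the subspace of vectors whose components with labels greater than $j$ vanish. We call $F$ a *chain* if, for $0\le j<n$,

$$x,v,w\in E_j\quad\Longrightarrow\quad F(x),\ F'(x)v,\ F'(x)^Tw\in E_{j+1}. \tag{4.1}$$

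The next lemma adapts the usual argument by resisting rotations [2], [12].

LEMMA 4.1. *Let $F$ be a chain satisfying (1.2), and consider a deterministic matrix-free method that makes at most $N<n$ calls. There is a map $G:\mathbf R^{4n}\to\mathbf R^{m+3n}$ that satisfies (1.2) with the same constants and has $\|G(0)\|=\|F(0)\|$, and for which the output $\hat x$ of the method satisfies*

$$\|G(\hat x)\|\ge\inf_{x\in E_N}\|F(x)\|.$$

*Proof.* Let $\hat F(x,x')=(F(x),\mu x')$ with $x'\in\mathbf R^{3n}$, and call the added indices *spare*. Set $G(x)=V\hat F(U^Tx)$ with $U$ and $V$ orthogonal. The constants in (1.2) and the initial residual norm are unchanged.

We choose the columns of $U$ and $V$ as the method runs. Suppose that, after $j$ calls, the columns with labels at most $j$ and those with $3j$ of the spare indices have been fixed in both matrices. Given the next call $(x,v,w)$, take three unused spare indices. Choose the corresponding columns of $U$, preserving orthonormality, so that the fixed columns span a space containing $x$ and $v$. Do the same for $V$ and $w$. Then fix the column of $U$ with label $j+1$, and that of $V$ if there is one, again preserving orthonormality.

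However the matrices are completed, $U^Tx$, $U^Tv$, and $V^Tw$ lie in the sum of $E_j$ and the spare coordinates in use. By (4.1), the answer involves only columns that have been fixed. It is therefore consistent with every completion.

Finally, use one more spare column to place $\hat x$ in the span of the fixed columns of $U$. At most $3N+1\le3n$ spare indices have been used, and the nonspare part of $U^T\hat x$ lies in $E_N$. □

For completeness, we derive the classical bound for linear equations.

LEMMA 4.2 (cf. [12]). *If $\kappa\ge2$, $h\ge0$, and $0<\epsilon<1$, then $\mathcal N_{\rm sq}(\kappa,h,\epsilon)\ge(\kappa/4)\ln(1/\epsilon)$.*

*Proof.* Let $\rho=(\kappa-1)/(\kappa+1)\ge\exp(-4/\kappa)$ and $n>N+1$. The map

$$F_1(x)=\sqrt{1-\rho^2}\,x_1-1,\qquad F_i(x)=x_i-\rho x_{i-1}\quad(2\le i\le n)$$

is a chain with $L=0$ and $\|F(0)\|=1$. Gershgorin's theorem, applied to $F'^TF'$, places its singular values in $[1-\rho,1+\rho]$. For $x\in E_N$,

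$$\rho^NF_1(x)+\sqrt{1-\rho^2}\sum_{i=2}^{N+1}\rho^{N+1-i}F_i(x)=-\rho^N.$$

The coefficients on the left form a unit vector, so $\|F(x)\|\ge\rho^N$. Now apply Lemma 4.1. □

Both of our nonlinear systems consist of $K$ blocks of variables $x_{i,0},\dots,x_{i,\ell}$, ordered lexicographically, so that $n=K(\ell+1)$. We write

$$a_i=x_{i,0},\qquad b_i=x_{i,\ell},\qquad e_i=a_i-b_i$$

for the *entrance*, *exit*, and *mismatch* of block $i$. Put $u_{i,0}=a_i$, $u_{i,\ell}=b_i$, and $u_{i,l}=\sqrt\ell\,x_{i,l}$ for $0<l<\ell$. The entrance is tied to the exit by the linear components

$$F_{i,l}(x)=\sqrt{K\ell}\,(u_{i,l}-u_{i,l-1}),\qquad1\le l\le\ell.$$

Denote the vector of all these components by $Dx$, and its part in block $i$ by $(Dx)_i$. The Cauchy–Schwarz inequality gives $|u_{i,l}-a_i|\le\|(Dx)_i\|/\sqrt K$. Also, block $i$ of $x$ has norm at most $\sqrt3\max_l|u_{i,l}|$. Therefore

$$\|D\|\le2\ell\sqrt K,\qquad \sqrt K\,\|e\|\le\|Dx\|,\qquad \|x\|\le\sqrt3\,\big(\|a\|+\|Dx\|/\sqrt K\big). \tag{4.2}$$

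The remaining components $y_i=F_{i,0}$ will be smooth functions of $(a,b)$. Either $y_1$ alone is present, or all of $y_1,\dots,y_K$ are, in which case the system is square.

LEMMA 4.3. *Suppose that, for some $R>0$, the following hold.*

(i) *For each $k\in\{1,\dots,K\}$, consider any point with $a_i=0$ for $i>k$ and $b_i=0$ for $i\ge k$. There, the gradients of the $y_i$ with $i\le k$ are supported on $a_1,\dots,a_k,b_1,\dots,b_{k-1}$. Each $y_i$ with $i>k$ vanishes there and has the same gradient as $a_i$.*

(ii) *$y_1(0)=-R$, and $y_1\le\sum_ie_i-R/2$ whenever $b_K=0$.*

*Then $F$ is a chain, $\|F(0)\|=R$, and $\|F(x)\|\ge R/\sqrt8$ for all $x\in E_{n-1}$.*

*Proof.* Let $x\in E_j$ with $j<n$, and let $k$ be the block containing the label $j+1$. Then (i) applies at $x$. The components $y_i$ with $i\le k$ have labels at most $j+1$, and their gradients lie in $E_{j+1}$. Those with $i>k$ vanish at $x$ and contribute only diagonal entries to $F'(x)$. Each linear component involves only its own variable and the preceding one. This proves (4.1). Taking $j=0$ gives $\|F(0)\|=|y_1(0)|=R$.

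If $x\in E_{n-1}$, then $b_K=0$. By (ii) and (4.2),

$$R/2\le|y_1|+\sqrt K\|e\|\le|y_1|+\|Dx\|\le\sqrt2\,\|F(x)\|.\qquad\square$$

Since $1/\sqrt8>1/3$, Lemmas 4.1 and 4.3 show that such a system forces at least $n>K\ell$ calls when $\epsilon\le1/3$. It remains to satisfy (i) and (ii) with good constants in (1.2).

## 5. Two hard systems.

Fix a $C^\infty$ function $\varphi$ such that $\varphi(\tau)=0$ for $\tau\le0$, $\varphi'(\tau)=1$ for $\tau\ge1$, and $0\le\varphi''\le2$. Then $\varphi(\tau)\ge\tau-1$. Put $\zeta=1-\varphi'$, so that $\zeta=1$ on $(-\infty,0]$, $\zeta=0$ on $[1,\infty)$, and $|\zeta'|\le2$.

**An underdetermined system.** In the first construction, the entrance of a block has no first-order effect at zero until the exit of the preceding block has moved.

PROPOSITION 5.1. *For all integers $K,\ell\ge1$, there is a system satisfying the hypotheses of Lemma 4.3 and (1.2), with*

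$$M/\mu\le C\ell\sqrt K,\qquad LR/\mu^2\le CK.$$

*Proof.* Take $R=6K$ and the single nonlinear component

$$y_1=\sum_{i=1}^Ka_i-\sum_{i=1}^{K-1}\Big[\varphi(b_i-1)+\tfrac14\zeta(b_i)\tanh(4a_{i+1})\Big]-R.$$

If $b_i=a_{i+1}=0$, the partial derivatives with respect to these two variables vanish. This gives (i). Condition (ii) follows from $a_i=e_i+b_i$ and $b_i-\varphi(b_i-1)\le2$.

The Hessian of $y_1$ consists of bounded $2\times2$ blocks, and $\|\nabla y_1\|\le C\sqrt K$. Hence we can take $L=C$ and $M=C\ell\sqrt K$.

To bound $\mu$, we construct a right inverse of $F'(x)$. Let $i$ be the first index with $b_i<1$, or let $i=K$ if there is none. Let $v$ be the direction that raises all the $u_{i,l}$ of this block by one. Then $Dv=0$ and $\|v\|\le\sqrt3$. The terms $\zeta(b_{i-1})$ and $\varphi'(b_i-1)$ vanish if they occur, so

$$\nabla y_1^Tv\ge1-\tfrac14\sup|\zeta'|\ge\tfrac12.$$

Given a right-hand side $(\omega,g)$, solve $D\xi=g$ with all entrances of $\xi$ equal to zero. By (4.2), $\|\xi\|\le\sqrt{3/K}\,\|g\|$, so $|\nabla y_1^T\xi|\le C\|g\|$. Adding a multiple of $v$ produces a preimage of $(\omega,g)$ of norm at most $C(|\omega|+\|g\|)$. Thus (1.2) holds with $\mu=1/C$. □

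**A square system.** We must now supply $K-1$ further equations. They must make the Jacobian uniformly invertible at every point without disclosing later blocks. We organize them in a binary tree, so that distortion accumulates over $\log_2K$ levels instead of $K$ links.

Let $K=2^d$ with $d\ge4$. The nodes of the tree are the dyadic intervals $I\subseteq\{1,\dots,K\}$. Put

$$e_I=\sum_{i\in I}e_i,\qquad c_I=4|I|\log_2|I|.$$

We define a quantity $p_I$ for each node, starting from $p_{\{i\}}=a_i$. If $I$ has left half $A$ and right half $B$, set

$$
\begin{aligned}
\tau_I&=(p_A-e_A-c_A)/|I|,\\
p_I&=p_A+p_B-|I|\,\varphi(\tau_I-2)-\frac{|I|}{d}\,\zeta(\tau_I)\tanh\frac{d\,p_B}{|I|},\\
y_{\min B}&=p_B-\sqrt d\,|I|\,\varphi(\tau_I-1).
\end{aligned}
\tag{5.1}
$$

Each of $2,\dots,K$ is $\min B$ for exactly one node. Finally, set

$$y_1=p_{\{1,\dots,K\}}-R,\qquad R=8dK.$$

One may think of $p_I$ as the progress made in the blocks of $I$. As $\tau_I$ passes through $[0,1]$, $[1,2]$, and $[2,3]$, three things happen in turn: the right half becomes visible, the equation $y_{\min B}=0$ begins to constrain the left half, and the left half stops contributing to $p_I$. This order keeps the Jacobian invertible.

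PROPOSITION 5.2. *For all integers $d\ge4$ and $\ell\ge1$, this square system satisfies the hypotheses of Lemma 4.3 and (1.2), with*

$$M/\mu\le C\sqrt{dK}\,(\sqrt d+\ell),\qquad LR/\mu^2\le Cd^5K.$$

*Proof.* A dot denotes differentiation in a fixed direction $\xi\in\mathbf R^n$, and $\xi_I$ denotes the part of $\xi$ in the blocks of $I$.

*The hypotheses of Lemma 4.3.* We claim that, at every point,

$$p_I-e_I\le c_I+b_{\max I}. \tag{5.2}$$

For a leaf this is an equality. For any other node, $\tau-\varphi(\tau-2)\le3$ and (5.1) give

$$p_I-e_I\le c_A+3|I|+(p_B-e_B)+|I|.$$

Since $c_I=c_A+c_B+4|I|$, the claim follows by induction. At the root, $c_I=R/2$. At $x=0$, all $p_I$ vanish. This proves (ii).

Now consider a point as in (i). If $\max A\ge k$, then (5.2) gives $\tau_I\le0$. If in addition $p_B=0$, then (5.1) gives

$$p_I=p_A,\qquad \dot p_I=\dot p_A,\qquad y_{\min B}=0,\qquad \dot y_{\min B}=\dot p_B. \tag{5.3}$$

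By induction from the leaves, every node with $\min I>k$ has $p_I=0$ and $\dot p_I=\dot a_{\min I}$. Hence (5.3) holds whenever $\max A\ge k$. This proves the part of (i) concerning $i>k$.

A second induction shows that, if $\min I\le k$, then $\dot p_I$ involves only $\dot a_1,\dots,\dot a_k,\dot b_1,\dots,\dot b_{k-1}$. This is clear for leaves. If $\max A\ge k$, it follows from (5.3). If $\max A<k$, then $\min B\le k$, and each of $\dot p_A$, $\dot p_B$, and $\dot e_A$ has the required form. In the latter case so does $\dot y_{\min B}$. The conclusion at the root covers $\dot y_1$, and (i) is proved.

*The inverse of the Jacobian.* At an arbitrary point, differentiation of (5.1) gives

$$\dot p_I-\dot e_A=\alpha\,(\dot p_A-\dot e_A)+\beta\,\dot p_B,\qquad \dot y_{\min B}=\dot p_B-\lambda\,(\dot p_A-\dot e_A), \tag{5.4}$$

where

$$\alpha=1-\varphi'(\tau_I-2)-\frac{\zeta'(\tau_I)}d\tanh\frac{d\,p_B}{|I|},\qquad \beta=1-\zeta(\tau_I)\tanh'\frac{d\,p_B}{|I|},\qquad \lambda=\sqrt d\,\varphi'(\tau_I-1).$$

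Always $0\le\alpha\le1+2/d$ and $0\le\beta\le1$. More precisely:

- If $\tau_I\le1$, then $\lambda=0$ and $\alpha\ge1-2/d$.
- If $1\le\tau_I\le2$, then $\alpha=\beta=1$ and $\lambda\ge0$.
- If $\tau_I\ge2$, then $\beta=1$ and $\lambda=\sqrt d$.

In all three cases,

$$\alpha+\lambda\beta\ge\frac12,\qquad \frac{\sqrt{1+\lambda^2}}{\alpha+\lambda\beta}\le1+\frac4d.$$

Solving (5.4), we obtain

$$\begin{pmatrix}\dot p_A-\dot e_A\\ \dot p_B\end{pmatrix}=\frac{\dot p_I-\dot e_A}{\alpha+\lambda\beta}\begin{pmatrix}1\\ \lambda\end{pmatrix}+\frac{\dot y_{\min B}}{\alpha+\lambda\beta}\begin{pmatrix}-\beta\\ \alpha\end{pmatrix}.$$

Consequently,

$$\|(\dot p_A,\dot p_B)\|\le(1+4/d)\,|\dot p_I|+C\big(|\dot y_{\min B}|+|\dot e_A|\big).$$

Let $P_j$ and $Y_j$ be the norms of the vectors $(\dot p_I)$ and $(\dot y_{\min B})$, taken over the nodes with $|I|=2^j$. By Minkowski's inequality,

$$P_{j-1}\le(1+4/d)P_j+C\big(Y_j+2^{j/2}\|\dot e\|\big),\qquad1\le j\le d.$$

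Here $P_0=\|\dot a\|$, $P_d=|\dot y_1|$, and $(1+4/d)^d\le\exp(4)$. Therefore

$$\|\dot a\|\le C\big(\sqrt d\,\|\dot y\|+\sqrt K\,\|\dot e\|\big).$$

Applying (4.2) to $\xi$ gives $\|\xi\|\le C\sqrt d\,\|F'(x)\xi\|$. Since $F'(x)$ is square, we can take

$$\mu=1/(C\sqrt d). \tag{5.5}$$

*First derivatives.* Regard $a$ and $e$ as the independent variables. By (5.4), $\partial p_I/\partial a_i$ for $i\in I$ is a product of at most $d$ factors $\alpha$ or $\beta$. It is therefore bounded by $\exp(2)$.

The derivative $q=\partial p_I/\partial e_i$ is zero at the leaf $\{i\}$. On passing to a parent, it is replaced by $\alpha q+1-\alpha$ or by $\beta q$. Either operation increases $\max\{|q-\frac12|,\frac12\}$ by a factor of at most $1+4/d$, since $\alpha+|1-\alpha|\le1+4/d$. So these derivatives are bounded as well. By the Cauchy–Schwarz inequality,

$$|\dot p_I|+|\dot e_I|\le C|I|^{1/2}\|\xi_I\|. \tag{5.6}$$

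With (5.4), this gives $Y_j^2\le Cd\,2^j\|\xi\|^2$, and hence $\|\dot y\|\le C\sqrt{dK}\,\|\xi\|$. By (4.2), we can take

$$M=C\sqrt K\,(\sqrt d+\ell). \tag{5.7}$$

*Second derivatives.* As functions of $(p_A,p_B,e_A)$, the expressions for $p_I$ and $y_{\min B}$ in (5.1) have second partial derivatives bounded by $Cd/|I|$. Since $e_A$ is linear in $x$, the chain rule and (5.6) give

$$|\ddot p_I|\le(1+2/d)\big(|\ddot p_A|+|\ddot p_B|\big)+Cd\,\|\xi_I\|^2.$$

As $\|\xi_I\|^2=\|\xi_A\|^2+\|\xi_B\|^2$, induction over the levels yields $|\ddot p_I|\le Cd^2\|\xi_I\|^2$. It follows that

$$|\ddot y_{\min B}|\le|\ddot p_B|+\sqrt d\,|\ddot p_A|+Cd\,\|\xi_I\|^2\le Cd^{5/2}\|\xi_I\|^2.$$

The nodes of one level are disjoint, so the corresponding part of $\ddot y$ has norm at most $Cd^{5/2}\|\xi\|^2$. Summing squares over the $d$ levels and including $\ddot y_1$, we get $\|F''(x)[\xi,\xi]\|\le Cd^3\|\xi\|^2$. By polarization, we can take $L=Cd^3$. Together with (5.5), (5.7), and $R=8dK$, this proves the proposition. □

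We can now establish the main result.

THEOREM 5.3 (cost of deterministic matrix-free methods). *There are absolute constants $c,C>0$ such that, for $\kappa\ge2$, $0\le h\le\kappa^2$, and $0<\epsilon\le1/3$,*

$$c\,\kappa\Big(\sqrt h+\ln\frac1\epsilon\Big)\le\mathcal N(\kappa,h,\epsilon)\le C\kappa\Big(\sqrt h+\ln\frac1\epsilon\Big)$$

*and*

$$c\,\kappa\Big(\frac{\sqrt h}{\ln^3(2+h)}+\ln\frac1\epsilon\Big)\le\mathcal N_{\rm sq}(\kappa,h,\epsilon)\le C\kappa\Big(\sqrt h+\ln\frac1\epsilon\Big).$$

*Both upper bounds are attained by Algorithm TLCG with $t=1/2$.*

*Proof.* The upper bounds follow from Theorem 3.2, since $h\le\kappa\sqrt h$.

Lemma 4.2 supplies the term $\kappa\ln(1/\epsilon)$ in both lower bounds. That term dominates when $h$ is bounded by an absolute constant. Since the larger of two numbers is at least half their sum, it remains to obtain the first terms for large $h$. Let $C_0\ge1$ be a constant for which both propositions hold.

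In Proposition 5.1, take

$$K=\lfloor h/C_0^2\rfloor,\qquad \ell=\lfloor\kappa/(C_0\sqrt K)\rfloor.$$

Then $\ell\ge1$ because $h\le\kappa^2$, and (1.3) holds. Lemmas 4.1 and 4.3 give $\mathcal N\ge K\ell\ge c\kappa\sqrt h$.

In Proposition 5.2, let $d$ be the largest integer with $4C_0^2d^52^d\le h$. For large $h$ we have $d\ge4$. Take

$$K=2^d,\qquad \ell=\lfloor\kappa/(2C_0\sqrt{dK})\rfloor.$$

Since $\kappa\ge\sqrt h$, we have $\ell\ge d^2\ge\sqrt d$, and (1.3) holds again. Moreover, $K\ge ch/d^5$ and $d\le\log_2h$. The map in Lemma 4.1 is square when $F$ is, so

$$\mathcal N_{\rm sq}\ge K\ell\ge c\kappa\sqrt{K/d}\ge c\kappa\sqrt h/d^3\ge c\kappa\sqrt h/\ln^3(2+h).\qquad\square$$

## 6. Postview.

Under (1.2) and for $h\le\kappa^2$, the worst-case cost of the global phase is the condition number times the square root of the Kantorovich number, up to logarithms in the square case. In particular, no deterministic matrix-free method has a dimension-independent bound of the form $O(h+\kappa\log(1/\epsilon))$, even for square systems. For example, when $h=\kappa$ is large, reducing the residual of such a system by a factor of three can require $c\kappa^{3/2}/\log^3\kappa$ calls.

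The optimal order is reached without reusing any Krylov information. It suffices to let the level of trust adapt, allowing it to come close to one, and to backtrack along the CGNR polygon. Theorem 2.1 then provides the control of step length that a trust region or a regularization parameter would otherwise have to provide.

Three questions are not settled here. We do not know whether a logarithmic factor can actually be saved for square systems. For $h\gg\kappa^2$, the upper bound of Theorem 3.2 remains valid, but we have not proved a matching lower bound. Finally, the lower bounds use dimensions proportional to the number of calls and apply to deterministic methods, so they leave open the cost in fixed dimension and the cost of randomized methods.

## REFERENCES

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

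[2] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points* I and II, Math. Program., 184 (2020), pp. 71–120, and 185 (2021), pp. 315–355.

[3] R. S. Dembo, S. C. Eisenstat, and T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal., 19 (1982), pp. 400–408.

[4] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[5] S. C. Eisenstat and H. F. Walker, *Globally convergent inexact Newton methods*, SIAM J. Optim., 4 (1994), pp. 393–422.

[6] S. C. Eisenstat and H. F. Walker, *Choosing the forcing terms in an inexact Newton method*, SIAM J. Sci. Comput., 17 (1996), pp. 16–32.

[7] M. Hanke, *Regularizing properties of a truncated Newton-CG algorithm for nonlinear inverse problems*, Numer. Funct. Anal. Optim., 18 (1997), pp. 971–993.

[8] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

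[9] H. Li, Y. Tian, J. Zhang, and A. Jadbabaie, *Complexity lower bounds for nonconvex-strongly-concave min-max optimization*, in Advances in Neural Information Processing Systems 34, 2021.

[10] N. Marumo, T. Okuno, and A. Takeda, *Accelerated-gradient-based generalized Levenberg–Marquardt method with oracle complexity bound and local quadratic convergence*, arXiv:2204.12016.

[11] A. S. Nemirovskii, *The regularizing properties of the adjoint gradient method in ill-posed problems*, USSR Comput. Math. Math. Phys., 26 (1986), no. 2, pp. 7–16.

[12] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.

[13] Yu. Nesterov, *Modified Gauss–Newton scheme with worst case guarantees for global performance*, Optim. Methods Softw., 22 (2007), pp. 469–483.

[14] B. Polyak and A. Tremba, *New versions of Newton method: step-size choice, convergence domain and under-determined equations*, arXiv:1703.07810.

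[15] Y. Yuan, *On the truncated conjugate gradient method*, Math. Program., 87 (2000), pp. 561–573.

[16] N. Yudin and A. Gasnikov, *Optimal Gauss-Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355, 2026.

[17] P. Yue, C. Fang, and Z. Lin, *On the lower bound of minimizing Polyak-Łojasiewicz functions*, in Proc. 36th Conference on Learning Theory, 2023.

[18] S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, and N. He, *The complexity of nonconvex-strongly-concave minimax optimization*, in Proc. 37th Conference on Uncertainty in Artificial Intelligence, 2021.
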